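# Bootstrap Refinement for Sample-Optimal Learning of Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In density estimation, we often know how to learn a class of distributions and need to learn mixtures of $k$ of its members. The standard reduction tries every assignment of the data to the components. It multiplies the sample size by about $k\log k/\varepsilon^2$ at accuracy $\varepsilon$ in total variation, and Ashtiani, Ben-David and Mehrabian (2018) left open whether this factor is tight. We determine the worst-case factor up to constants. For classes learnable from $d/\varepsilon^\alpha$ samples with $\alpha>1$, it is $\Theta(k\log(k/\varepsilon)/\varepsilon)$. This is one case of a formula that covers a general family of learning curves, in both total variation and Hellinger distance. The upper bound runs the given learner on samples that consist mostly of bootstrap draws from an earlier fit. The lower bound uses components whose identifying features cancel exactly when they are mixed. We also obtain matching bounds for arbitrary models with a $k$-valued hidden variable, including the case where some observations are labelled.

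## 1 Introduction

Mixture models are a basic way of building flexible distributions from simple ones. Learning them is harder than learning their components, because the data do not show which component produced each point. It is natural to ask how many extra observations this missing information can cost.

We study the *black-box* form of the question. All we know about a class $\mathcal F$ is that it can be learned to accuracy $\varepsilon$ from $n(\varepsilon)$ samples, and we want to learn mixtures of $k$ of its members. A simple method tries all labellings of the sample, runs the learner on each group, and selects among the resulting mixtures with fresh data. Building on Diakonikolas et al. (2017), Ashtiani et al. (2018) showed that this takes about $k\log k\cdot n(\varepsilon)/\varepsilon^2$ samples in total variation. The factor $k$ is necessary already for spherical Gaussians (Suresh et al., 2014). In the fourth remark after their main theorem, Ashtiani et al. (2018) raise the question of whether the remaining factor $\log k/\varepsilon^2$ is tight.

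For particular classes one can do better. Ashtiani et al. (2020) removed the factor $1/\varepsilon^2$, up to logarithms, for Gaussians, by describing each component with a few sample points and a few bits. Their method needs such a compression scheme as input, and they construct it from the geometry of Gaussians. We know of no published improvement of the general upper bound, or of the general lower bound.

Here we close the gap. When $n(\varepsilon)=d/\varepsilon^\alpha$ with $\alpha>1$, the worst-case sample complexity of $k$-mixtures in total variation is

$$\Theta\!\left(\frac{k\log(k/\varepsilon)}{\varepsilon}\; n(\varepsilon)\right).$$

So one factor of $1/\varepsilon$ can be replaced by a logarithm, while the other is unavoidable, even for $k=2$. The factor $\log k$ is also unavoidable, as it is for the VC dimension of $k$-fold unions (Eisenstat and Angluin, 2007). In Hellinger distance the overhead beyond $k$ is only logarithmic, and we find its exact order. We then treat any model with a discrete hidden variable, however its parameters are shared, and determine how much unlabelled data a given number of labels can save.

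Section 2 sets up the problem. Section 3 presents the estimator and the theorems, Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Background and Problem Setting

We identify distributions with their densities with respect to a $\sigma$-finite measure on a standard Borel space $\mathcal X$. Estimators are measurable and may be randomized. Fix $s\in\{1,2\}$ and let

$$\rho(p,q)=\Big(\frac12\int\big|p^{1/s}-q^{1/s}\big|^s\Big)^{1/s}.$$

This is the total variation distance $\mathrm{TV}$ when $s=1$, and the Hellinger distance $h$ when $s=2$. It is a metric bounded by one, and marginalization does not increase it. Its power $\rho^s$ is jointly convex, and

$$h^2\le\rho^s\le \mathrm{TV}\le\sqrt2\,\rho. \tag{1}$$

An estimator $\hat q$ *learns* $\mathcal F$ at accuracy $r$ if, given an i.i.d. sample from any $q\in\mathcal F$, it satisfies $\rho(\hat q,q)\le r$ with probability at least $2/3$. It is *$a$-agnostic*, for $a\ge1$, if for every distribution $q$,

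$$\rho(\hat q,q)\le a\inf_{f\in\mathcal F}\rho(f,q)+r$$

with probability at least $2/3$. It is *proper* if $\hat q\in\mathcal F$. We say that $\mathcal F$ has *learning curve* $n(\cdot)$ if $\lceil n(r)\rceil$ samples suffice at every accuracy $r\in(0,1]$. Our target class is

$$\mathrm{mix}_k(\mathcal F)=\Big\{\sum_{i=1}^k w_if_i:\ f_i\in\mathcal F,\ w_i\ge0,\ \sum_i w_i=1\Big\}.$$

Black-box reductions first build a finite set of candidates and then select one of them. For selection we use the following known result. For total variation see Yatracos (1985) and Devroye and Lugosi (2001, Theorem 6.3). For Hellinger distance see Birgé (2006) and Baraud and Birgé (2018).

**Fact 1.** *There is an absolute constant $C_0$ with the following property. Given a finite set $\mathcal C$ of distributions, $\varepsilon\in(0,1)$, and $\lceil C_0\varepsilon^{-2}\log(2|\mathcal C|)\rceil$ i.i.d. points from an arbitrary $p$, one can choose $\hat g\in\mathcal C$ so that $\rho(\hat g,p)\le C_0\min_{g\in\mathcal C}\rho(g,p)+\varepsilon$ with probability at least $0.9$.*

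Let $A$ be a learner for $\mathcal F$ and $\mathcal W$ a grid of weight vectors. Ashtiani et al. (2018) use the candidates

$$\text{Exhaustive Labelling:}\quad \mathcal C=\Big\{\sum_{i=1}^k w_iA(S_i):\ w\in\mathcal W,\ (S_1,\dots,S_k)\text{ a partition of the sample}\Big\}.$$

With a sample of size about $kn(\varepsilon)$, this gives $\log|\mathcal C|\approx kn(\varepsilon)\log k$, which Fact 1 multiplies by $\varepsilon^{-2}$. The cost is high because a label is guessed for every point that the learner reads.

## 3 Main Results

We begin with a condition on the learning curve.

**Assumption 1.** *The curve has the form $n(r)=D(r)/r^s$, where $D:(0,1]\to[1,\infty)$ is non-increasing and $D(r/2)\le\kappa D(r)$ for all $r$.*

This covers $n(r)=d/r^\alpha$ for $d\ge1$ and $\alpha\ge s$, with or without positive powers of $\log(e/r)$. In total variation, $\alpha\ge1$ is the full range treated by Ashtiani et al. (2018). Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between occurrences. Our bounds are expressed through

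$$\Lambda(\varepsilon,\tau)=\int_\varepsilon^\tau r^{s-1}n(r)\,dr=\int_\varepsilon^\tau D(r)\,\frac{dr}{r},\qquad \Lambda(\varepsilon)=\Lambda(\varepsilon,1).$$

In total variation, $\Lambda(\varepsilon)$ is the area under the learning curve.

### 3.1 Bootstrap Refinement Estimator

Suppose we already have a rough estimate $g$ of a component $q$. A sample from $g$ then resembles a sample from $q$, so most of the learner's input can be simulated. For a learner $A$ that reads $n$ points and a multiset $S$ of at most $n$ points, define

$$\text{Hybrid Fit:}\quad A[S,g]=A\big(\text{a uniformly random ordering of }S,\ \widetilde X_1,\dots,\widetilde X_{n-|S|}\big),\qquad \widetilde X_t\overset{\text{i.i.d.}}{\sim}g .$$

Real points are needed only where the ratio $q/g$ is large. Elsewhere, a change of measure accounts for the difference between $q$ and $g$.

**Lemma 1.** *Let $h^2(q,g)\le u$ with $u>0$, and let $K=\lceil32nu\rceil$. Suppose that $A(X_1,\dots,X_n)$ lies in a set $\mathcal E$ with probability at least $2/3$ when the $X_t$ are i.i.d. from $q$. Then, with probability at least $1/4$, such a sample contains a sub-multiset $S$ with $|S|\le K$ and*

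$$\Pr\big(A[S,g]\in\mathcal E\mid S\big)\ge e^{-3K}/9 .$$

When $g$ has error $r$ and we aim to halve it, $K$ is of order $r^sn(r)=D(r)$. We therefore have to guess only about $D(r)$ points instead of $n(r)$. Algorithm 1 does this at each scale. Its parameters are

$$J=\lceil\log_2(1/\varepsilon)\rceil,\quad \nu=\lceil4\log(40kJ)\rceil,\quad r_j=2^{-j},\quad n_j=\lceil n(r_j/2)\rceil,\quad K_j=\lceil32n_j(2r_j)^s\rceil,$$

and $A_j$ denotes the given learner at accuracy $r_j/2$.

> **Algorithm 1: Bootstrap Refinement**
>
> 1. **Input:** a pool $\mathcal P$ of $M$ points, a starting level $j_0$, and an initial list $\mathcal L_{j_0}$ of distributions.
> 2. For $j=j_0+1,\dots,J$, form the list $\mathcal L_j$ as follows. For every $g\in\mathcal L_{j-1}$ and every $S\subseteq\mathcal P$ with $|S|\le\min(K_j,n_j)$, add $\lceil9\nu e^{3K_j}\rceil$ independent copies of $A_j[S,g]$.
> 3. **Output:** $\mathcal L=\mathcal L_{j_0}\cup\dots\cup\mathcal L_J$.

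To learn a mixture, we take part of the data as the pool, set $j_0=0$, and let $\mathcal L_0$ contain one arbitrary member of $\mathcal F$. We then apply Fact 1, with the remaining data, to

$$\text{Refined Candidates:}\quad \mathcal C=\Big\{\sum_{i=1}^kw_ig_i:\ w\in\mathcal W,\ g_1,\dots,g_k\in\mathcal L\Big\}. \tag{2}$$

Here $\mathcal W$ consists of the probability vectors whose entries are multiples of $1/\lceil k/\varepsilon^s\rceil$.

Several ingredients have precedents. Draws from a fitted model stand in for inaccessible data in distributed learning (Merugu and Ghosh, 2003), and Han and Liu (2016) correct such draws by a likelihood ratio. Our ratio is unknown and appears only in the analysis. Using a number of trials exponential in a divergence is familiar from channel simulation and importance sampling (Harsha et al., 2010; Chatterjee and Diaconis, 2018). Enumerating small subsets before selection is how Ashtiani et al. (2020) pass from compression to learning.

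**Theorem 1.** *Let $\mathcal F$ have a learning curve satisfying Assumption 1. For all $k\ge2$ and $\varepsilon\le1/2$, the class $\mathrm{mix}_k(\mathcal F)$ can be learned at accuracy $\varepsilon$ from*

$$C\,\frac{k\log(k/\varepsilon)}{\varepsilon^2}\,\Lambda(\varepsilon)$$

*samples. If the learner for $\mathcal F$ is proper, so is the learner for the mixtures. If it is $a$-agnostic, the learner for the mixtures is $8C_0a$-agnostic.*

Appendix A proves Lemma 1 and Theorem 1. For $n(r)=d/r^2$ in total variation, the theorem replaces $kd\log k/\varepsilon^4$ by $kd\log(k/\varepsilon)/\varepsilon^3$.

### 3.2 Matching Lower Bound

Every factor in Theorem 1 is needed, and a single class shows this for all $k$ and all small $\varepsilon$.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that, for every curve $n(\cdot)$ satisfying Assumption 1, some class $\mathcal F$ on a countable set has the following properties.*

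*(a) It has a proper, $C$-agnostic learner with learning curve $Cn(\cdot)$.*

*(b) For all $k\ge2$ and $\varepsilon\le\varepsilon_0$, every estimator that learns $\mathrm{mix}_k(\mathcal F)$ at accuracy $\varepsilon$ uses at least*

$$c\,\frac{k\log(k/\varepsilon)}{\varepsilon^2}\,\Lambda(\varepsilon)$$

*samples.*

Appendix B gives the proof. The bound applies to all estimators, including those that know $\mathcal F$ and the mixing weights.

In the construction, each component contains many weak perturbations that are hard to estimate directly. It also moves a few small atoms to unusual locations, and these locations reveal the perturbations. A single component is therefore easy to learn. Atoms that reveal the rest of a distribution were used by Ben-David et al. (2023) and Bun et al. (2024) to separate ordinary learning from robust and private learning. We arrange for pairs of components to *exchange* their atoms, so that the mixture shows no trace of the moves. Each exchange hides the choice of a partner and of a location, which is the source of $\log(k/\varepsilon)$. Exchanges at many scales produce $\Lambda(\varepsilon)$.

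### 3.3 Hidden Variables and Partial Labels

The same argument applies when the components are not free to vary separately. Let $\mathcal G$ be any class of joint distributions of $(X,Z)$ on $\mathcal X\times[k]$. We observe some labelled pairs $(X,Z)$ and, independently, $N$ unlabelled points $X$, all from an unknown member of $\mathcal G$. The goal is to estimate the marginal distribution of $X$.

Castelli and Cover (1996) compared the value of these two kinds of data for classification with an unknown mixing weight. The next theorem gives the worst-case comparison for density estimation. We measure the supply of labels by the accuracy $\tau$ that they would give on their own.

**Theorem 3.** *Let $k\ge2$ and let $n(\cdot)$ satisfy Assumption 1. Suppose that $3\lceil n(\tau)\rceil$ labelled pairs are available, where $\tau\le1$, and put*

$$\Phi=\frac{\log(k/\varepsilon)}{\varepsilon^2}\,\Lambda(\varepsilon,\tau).$$

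*(a) If $\mathcal G$ has learning curve $n(\cdot)$ and $\varepsilon\le\tau/2$, then $C\Phi$ unlabelled points suffice to estimate the marginal within $\varepsilon$ with probability at least $2/3$. When $\tau=1$, the labelled pairs are not needed.*

*(b) There is a class $\mathcal G$ with learning curve $Cn(\cdot)$ for which $c\Phi$ unlabelled points are necessary, for all $\tau\le1$ and $\varepsilon\le\varepsilon_0\tau$.*

Appendix C gives the proof. The dependence on $k$ is logarithmic, so the hidden variable may take exponentially many values.

## 4 Examples

### 4.1 Polynomial Learning Curves

Let $n(r)=d/r^\alpha$. Then $\Lambda(\varepsilon)=d\log(1/\varepsilon)$ if $\alpha=s$, and $\Lambda(\varepsilon)\asymp d\varepsilon^{s-\alpha}$ if $\alpha>s$. The table gives the worst-case sample complexity of $k$-mixtures divided by $n(\varepsilon)$, up to constants depending on $\alpha$.

| Distance | Exponent | Upper bound of Ashtiani et al. (2018) | Exact order |
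|---|---|---|---|
| Total variation | $\alpha=1$ | $k\log k/\varepsilon^2$ | $k\log(k/\varepsilon)\log(1/\varepsilon)/\varepsilon$ |
| Total variation | $\alpha>1$ | $k\log k/\varepsilon^2$ | $k\log(k/\varepsilon)/\varepsilon$ |
| Hellinger | $\alpha=2$ | not treated | $k\log(k/\varepsilon)\log(1/\varepsilon)$ |
| Hellinger | $\alpha>2$ | not treated | $k\log(k/\varepsilon)$ |

The earlier bound also runs the base learner with failure probability $O(1/k)$. Ours needs only constant success probability.

For instance, a nondegenerate Gaussian in $\mathbb R^p$ can be learned in Hellinger distance from $O(p^2/r^2)$ samples by its empirical mean and covariance. By the third row, $O(kp^2\log(k/\varepsilon)\log(1/\varepsilon)/\varepsilon^2)$ samples suffice for Gaussian mixtures, in either distance. The realizable $\widetilde O(kp^2/\varepsilon^2)$ bound of Ashtiani et al. (2020) thus follows from the single-Gaussian rate alone.

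### 4.2 Hidden States and the Value of Labels

A sequence model with $t$ hidden states, each taking $m$ values, has $k=m^t$. Suppose that the fully observed model has Hellinger learning curve $d/r^2$. By Theorem 3, the law of the visible sequence can be learned from

$$O\!\left(\frac{d}{\varepsilon^2}\Big(t\log m+\log\frac1\varepsilon\Big)\log\frac1\varepsilon\right)$$

independent unlabelled sequences, with no identifiability or mixing condition. Labels replace the last factor by $\log(\tau/\varepsilon)$.

When $\alpha>s$, labels behave differently, because $\Lambda(\varepsilon,\tau)\asymp\Lambda(\varepsilon)$ for every $\tau\ge2\varepsilon$. In the worst case, a small constant fraction of the labels that would suffice on their own does not reduce the order of the unlabelled sample size.

## 5 Conclusion and Discussion

We have determined, up to constants, how much harder $k$-mixtures can be to learn than their components, and how much a discrete hidden variable can cost. Both answers are given by an integral of the learning curve.

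These are worst-case results, and a particular class may have a smaller overhead. Like exhaustive labelling, our estimator takes exponential time. Its agnostic factor is a constant multiple of $a$, but is larger than the factor $3a$ of Ashtiani et al. (2018). We have not determined the exact order for curves that grow more slowly than $r^{-s}$.

## Appendix A

This appendix analyzes Algorithm 1 and proves Theorem 1.

### A.1 Consequences of Assumption 1

Let $\varepsilon\le\tau/2$ and $\tau\le1$. Integrating over $[\varepsilon,2\varepsilon]$, and iterating the doubling condition, give respectively

$$1\le D(\varepsilon)\le\frac{\kappa}{\log2}\,\Lambda(\varepsilon,\tau),\qquad D(\varepsilon)\le D(1)\,\varepsilon^{-C}. \tag{3}$$

In particular, dividing $\varepsilon$ by a constant, or replacing $\tau$ by $\min(1,2\tau)$, changes $\Lambda(\varepsilon,\tau)$ by at most a constant factor. Since $n(r_j/2)\le n_j\le2n(r_j/2)$, we also have

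$$D(1)\le K_j\le CD(r_j),\qquad \sum_{j=1}^t n_j\le CD(\varepsilon)\,r_t^{-s}\quad\text{for } t\le J. \tag{4}$$

The second bound uses $r_j/2\ge\varepsilon/4$ and a geometric sum.

### A.2 Analysis of the Refinement

**Proof of Lemma 1.** We use the following observation: a $[0,1]$-valued variable with mean at least $2/3$ is at least $1/3$ with probability at least $1/2$.

If $u\ge1/16$, then $K\ge n$. Take $S$ to be the whole sample and apply the observation to its conditional success probability.

Now let $u<1/16$. Put $U=\{q>4g\}$ and $\beta=q(U)$. On $U$ we have $\sqrt q-\sqrt g\ge\sqrt q/2\ge\sqrt g$. Hence

$$\beta\le4\int_U(\sqrt q-\sqrt g)^2\le8u<\tfrac12,\qquad g(U)\le\int_U(\sqrt q-\sqrt g)^2 .$$

Outside $U$ we have $(q-g)^2\le9g(\sqrt q-\sqrt g)^2$, and $q$ vanishes wherever $g$ does. Therefore

$$\int_{U^c}\frac{q^2}{g}=\int_{U^c}\frac{(q-g)^2}{g}+g(U)+1-2\beta\le18u+(1-\beta)^2 .$$

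So the conditional distribution $q_0=q(\cdot\mid U^c)$ satisfies $\int q_0^2/g\le1+72u$.

Let $S$ consist of the sample points in $U$. Given these points and their positions, the others are i.i.d. from $q_0$. Random reordering does not change the law of the sample, so $\varphi(S)=\Pr(A[S,q_0]\in\mathcal E\mid S)$ has mean at least $2/3$. Thus $\varphi(S)\ge1/3$ with probability at least $1/2$. By Markov's inequality, $|S|>K$ has probability at most $1/4$. Hence both $\varphi(S)\ge1/3$ and $|S|\le K$ hold with probability at least $1/4$.

Finally, changing measure from $q_0$ to $g$ and applying Cauchy–Schwarz,

$$\varphi(S)^2=\mathbb E\Big[\mathbf 1\{A[S,g]\in\mathcal E\}\prod_t\frac{q_0(\widetilde X_t)}{g(\widetilde X_t)}\ \Big|\ S\Big]^2\le(1+72u)^n\Pr\big(A[S,g]\in\mathcal E\mid S\big).$$

Since $72nu\le3K$, the lemma follows. $\square$

**Lemma 2.** *Let $q$ be a distribution and $\eta\ge0$. Suppose that each $A_j$, applied to $n_j$ i.i.d. points from $q$, has error at most $\eta+r_j/2$ with probability at least $2/3$. Suppose that the initial list is fixed and contains a distribution within $r_{j_0}$ of $q$. Let $Y_1,Y_2,\dots$ be i.i.d. from $q$, allow the pool to depend on them in any way, and fix $j_0\le t\le J$.*

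*Then the following event has probability at most $1/(20k)$: the pool contains the first $\nu\sum_{j_0<j\le t}n_j$ of the $Y$'s, but no member of $\mathcal L$ is within $\max(r_t,4\eta)$ of $q$.*

**Proof.** Divide these $Y$'s into $\nu$ batches of size $n_j$ for each level $j$. We define an auxiliary chain that knows $q$ and the batches. It starts at a member $g_{j_0}$ of the initial list with $\rho(g_{j_0},q)\le r_{j_0}$.

Suppose that it has reached $g_{j-1}$ with $\rho(g_{j-1},q)\le r_{j-1}$, where $j\le t$. If $r_{j-1}\le4\eta$, it stops successfully. Otherwise $\eta+r_j/2\le r_j$. By (1), Lemma 1 then applies with $g=g_{j-1}$, $u=(2r_j)^s$ and $\mathcal E=\{g':\rho(g',q)\le r_j\}$.

The level-$j$ batches are independent of each other and of $g_{j-1}$. Except with probability $(3/4)^\nu$, one of them supplies a set $S_j$ as in Lemma 1. The chain takes the first such set, draws $\lceil9\nu e^{3K_j}\rceil$ independent copies of $A_j[S_j,g_{j-1}]$, and lets $g_j$ be the first copy in $\mathcal E$. Such a copy exists except with probability $e^{-\nu}$. The chain therefore ends within $\max(r_t,4\eta)$ of $q$, except with probability at most $2J(3/4)^\nu\le1/(20k)$.

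Now condition on the $Y$'s and on a pool that contains the batches. If $g_{j-1}\in\mathcal L_{j-1}$, then Algorithm 1 also draws the same number of independent copies of $A_j[S_j,g_{j-1}]$. We may couple these with the copies drawn by the chain. By induction, every element of the chain then belongs to $\mathcal L$. $\square$

**Lemma 3.** *Suppose that $\varepsilon\le\tau/2$, $r_{j_0}\le2\tau$, $|\mathcal L_{j_0}|\le3$ and $M\le Ck\nu\,n(\varepsilon)$. Then $\log|\mathcal L|\le C\log(k/\varepsilon)\Lambda(\varepsilon,\tau)$.*

**Proof.** The pool has at most $\binom{M+K}{K}\le(e(1+M/K))^K$ subsets of size at most $K$. By (3) and (4), $M/K_j\le(k/\varepsilon)^C$. Counting list entries with multiplicity,

$$\log\frac{|\mathcal L_j|}{|\mathcal L_{j-1}|}\le K_j\Big(4+\log\Big(1+\frac M{K_j}\Big)\Big)+\log(10\nu)\le C\log(k/\varepsilon)\,D(r_j).$$

Also $D(r_j)\le(\kappa/\log2)\,\Lambda(r_j,r_{j-1})$. The intervals $[r_j,r_{j-1}]$ do not overlap and lie in $[\varepsilon/2,\min(1,2\tau)]$. Hence $\sum_jD(r_j)\le C\Lambda(\varepsilon,\tau)$, which bounds $\log|\mathcal L_J|$. The claim follows from $|\mathcal L|\le(J+1)|\mathcal L_J|$. $\square$

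### A.3 Proof of Theorem 1

Let $p$ be the data distribution. Choose $p^*=\sum_iw_i^*f_i\in\mathrm{mix}_k(\mathcal F)$ and put $\Delta=\rho(p,p^*)$. In the realizable case take $p^*=p$ and $a=1$. In the agnostic case take $\Delta$ within $\varepsilon/a$ of its infimum.

*Decomposing $p$.* On $\mathcal X\times[k]$, let $G(x,i)=w_i^*f_i(x)$. Let $P(x,i)=p(x)G(x,i)/p^*(x)$, with $P(x,i)=p(x)/k$ where $p^*(x)=0$. Then $\rho(P,G)=\Delta$.

Write $P(x,i)=w_iq_i(x)$ with each $q_i$ a density, so that $p=\sum_iw_iq_i$. Let $G'(x,i)=w_if_i(x)$. Marginalization gives $\rho(G,G')=\rho(w^*,w)\le\Delta$, and hence

$$\sum_iw_i\,\rho^s(q_i,f_i)=\rho^s(P,G')\le(2\Delta)^s. \tag{5}$$

For $w_i>0$, the distribution $q_i$ satisfies the hypothesis of Lemma 2 with $\eta_i=a\rho(q_i,f_i)$. In the realizable case, $q_i=f_i$ and $\eta_i=0$.

*Filling the pool.* Call $i$ heavy if $kw_i\ge\varepsilon^s$. For heavy $i$, define $\varepsilon_i\in[\varepsilon,1]$ by $\varepsilon_i^s=\varepsilon^s/\min(1,kw_i)$. Let $t_i\le J$ be the first level with $r_{t_i}\le\varepsilon_i$. By (4), the number of points from $q_i$ required in Lemma 2 is at most

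$$C_1\nu D(\varepsilon)\,\varepsilon_i^{-s}\le C_1\nu\,kw_i\,n(\varepsilon)$$

for a constant $C_1\ge1$.

Use $M=\lceil8C_1\nu k\,n(\varepsilon)\rceil$ observations as the pool. We may generate each one by drawing a label $i$ from $w$ and taking the next unused term of an i.i.d. sequence from $q_i$. The number of terms used from a heavy component is binomial, with mean at least $8C_1\nu\,kw_i\,n(\varepsilon)\ge8\nu$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-\nu}\le1/(40k)$.

Since $\rho\le1=r_0$, the initial list satisfies the hypothesis of Lemma 2. By that lemma and a union bound, with probability at least $0.9$ every heavy $i$ has some $g_i\in\mathcal L$ with

$$\rho^s(g_i,q_i)\le\varepsilon_i^s+(4\eta_i)^s.$$

*Assembling the mixture.* For the other components choose any $g_i\in\mathcal L$. Their total weight is at most $\varepsilon^s$. For heavy components, $w_i\varepsilon_i^s\le\varepsilon^s(w_i+1/k)$. Joint convexity and (5) give

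$$\rho^s\Big(\sum_iw_ig_i,\ p\Big)\le3\varepsilon^s+(8a\Delta)^s .$$

Some vector in $\mathcal W$ is within $\varepsilon^s$ of $w$ in total variation. By (1), the set (2) therefore contains a distribution within $4\varepsilon+8a\Delta$ of $p$.

*Selection.* We have $|\mathcal W|\le(k/\varepsilon^s+2)^k$. Lemma 3 with $\tau=1$ gives $\log(2|\mathcal C|)\le Ck\log(k/\varepsilon)\Lambda(\varepsilon)$. Apply Fact 1 to fresh data. With overall probability at least $0.8$, the error is at most

$$8C_0a\inf_{g\in\mathrm{mix}_k(\mathcal F)}\rho(g,p)+(12C_0+1)\varepsilon .$$

The selection sample has the size claimed in the theorem, and by (3) so does the pool. Replacing $\varepsilon$ by $\varepsilon/(12C_0+1)$ changes this size by a constant factor. If the learner is proper, then $\mathcal L\subseteq\mathcal F$, so the output lies in $\mathrm{mix}_k(\mathcal F)$. $\square$

## Appendix B

This appendix constructs the hard class and proves Theorem 2.

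### B.1 Construction

Fix integers $m\ge1$, $\lambda\ge15$ and $J\ge1$. Here $J$ is a free parameter. For $j\in[J]$, define

$$L=2^\lambda,\qquad \mu_j=2^{-\lambda-j-1},\qquad B_j=\lfloor D(\mu_j^{1/s})\rfloor,\qquad T=\sum_{j=1}^JB_j,$$

$$\gamma=\mu_J^{1/s},\qquad \theta=1-L\sum_{j=1}^J\mu_j\in[\tfrac12,1].$$

There are $T$ *blocks*, of which $B_j$ have level $j$. A block $b$ of level $j$ has weight $c_b=\mu_j/B_j$. Note that $c_b\ge\gamma^s/T$.

Let $\Gamma=[2m]\times[L]$ and $\Omega=\{-1,1\}^\Gamma$. For $\sigma\in\Gamma$, define a distribution on $\Omega$ by $Q_\sigma(\omega)=(1+\gamma\omega_\sigma)/|\Omega|$. Its $\chi^2$ divergence from the uniform distribution is $\gamma^2$. For $\sigma\ne\sigma'$, we have $\mathrm{TV}(Q_\sigma,Q_{\sigma'})=\gamma/2$ and $h^2(Q_\sigma,Q_{\sigma'})=(1-\sqrt{1-\gamma^2})/2$. In both cases,

$$\gamma^s/4\le\rho^s(Q_\sigma,Q_{\sigma'})\le\gamma^s/2. \tag{6}$$

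The domain consists of *cells* $(i,b,\ell)$ and *signal points* $(i,b,\omega)$, where $i\in[2m]$, $b\in[T]$, $\ell\in[L]$ and $\omega\in\Omega$. We call $i$ the owner of the point.

A component is specified by an index $i$ and, for each block, a *key* $v_b=(i_b,\ell_b)\in\Gamma$ with $i_b\ne i$. In block $b$, the distribution $f_{i,v}$ assigns

- mass $c_b$ to each cell $(i,b,\ell)$ with $\ell\ne\ell_b$;
- mass $c_b$ to the cell $(i_b,b,\ell_b)$;
- mass $\theta Q_{v_b}(\omega)/T$ to each signal point $(i,b,\omega)$.

The total mass is $L\sum_bc_b+\theta=1$. We place the constructions for different $(m,\lambda,J)$ on disjoint domains, and let $\mathcal F$ contain all the resulting $f_{i,v}$.

### B.2 Learning One Component

Let $\Gamma'$ be a finite alphabet. Call a family $\{P_v:v\in(\Gamma')^T\}$, with block weights $c_b$ as above, *readable* if there are a *home set* $O$ and pairwise disjoint sets $E_{b,\sigma}$ such that, for all $v,v',b,\sigma$,

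$$P_v(O)\ge0.9,\qquad P_v(E_{b,\sigma})=c_b\mathbf 1\{\sigma=v_b\},\qquad \rho^s(P_v,P_{v'})\le3\sum_{b:\,v_b\ne v_b'}c_b. \tag{7}$$

**Lemma 4.** *A countable union of readable families with pairwise disjoint home sets has a proper, $C$-agnostic learner with learning curve $Cn(\cdot)$.*

**Proof.** Draw $n=\lceil n(r)\rceil$ points from an arbitrary $q$. Choose the family whose home set contains more than half of them, or any family if there is none. In each block $b$, choose the symbol $\sigma$ whose set $E_{b,\sigma}$ contains the most points. Let $\hat P$ be the resulting distribution.

Fix any member $P_v$ of the class and put $\Delta=\rho(q,P_v)$. We claim that

$$\mathbb E\,\rho^s(\hat P,P_v)\le C(\Delta^s+r^s). \tag{8}$$

This is trivial if $\Delta>0.1$. Otherwise (1) gives $q(O)\ge3/4$ for the home set of $P_v$. By Hoeffding's inequality, a wrong family is chosen with probability at most $e^{-n/8}\le8/n\le8r^s$.

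Consider now the decoding in the family of $P_v$. For a block $b$, let $x=q(E_{b,v_b})$ and $y=\sum_{\sigma\ne v_b}q(E_{b,\sigma})$. Call $b$ damaged if $x<3c_b/4$ or $y>c_b/4$. For either value of $s$, a set $E$ contributes at least $\frac12\big(\sqrt{q(E)}-\sqrt{P_v(E)}\big)^2$ to the integral defining $\rho^s(q,P_v)$. The sets of a damaged block thus contribute at least $c_b/120$. Hence the damaged blocks have total weight at most $120\Delta^s$.

For an undamaged block, let $\xi_t$ equal $-1$ if the $t$-th point is in $E_{b,v_b}$, equal $1$ if it is in another $E_{b,\sigma}$, and equal $0$ otherwise. A decoding error requires $\sum_t\xi_t\ge0$. This has probability at most

$$\big(\mathbb E\,3^{\xi_1/2}\big)^n=\big(1+(\sqrt3-1)y-(1-1/\sqrt3)x\big)^n\le e^{-nc_b/8}.$$

It remains to bound $\sum_bc_be^{-nc_b/8}=\sum_j\mu_je^{-n\mu_j/(8B_j)}$. Levels with $\mu_j\le r^s$ contribute at most $2r^s$. At the other levels, $B_j\le D(r)$. With $z_j=\mu_j/r^s>1$, each such term is at most $r^sz_je^{-z_j/8}\le128\,r^s/z_j$. The $z_j$ form a geometric sequence with ratio $1/2$, so these terms sum to at most $256r^s$. By (7),

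$$\mathbb E\,\rho^s(\hat P,P_v)\le8r^s+3\,(120\Delta^s+258r^s),$$

which proves (8).

Jensen's inequality and the triangle inequality give $\mathbb E\,\rho(\hat P,q)\le C(\Delta+r)$. Take the infimum over $P_v$, apply Markov's inequality, and divide $r$ by a constant. By Assumption 1, the last step multiplies the sample size by a constant. $\square$

**Proof of Theorem 2(a).** Fix $(m,\lambda,J)$ and $i$. Let $O$ be the set of points owned by $i$, and let $E_{b,(i',\ell)}=\{(i',b,\ell)\}$ for $i'\ne i$. Then $f_{i,v}(O)=1-\sum_j\mu_j\ge0.9$, and the second condition in (7) holds by construction.

Changing one key changes the mass of at most four cells between $c_b$ and $0$, which contributes at most $2c_b$ to $\rho^s$. By (6), the signal points of that block contribute at most $\gamma^s/(2T)\le c_b$. So the family $\{f_{i,v}\}_v$ is readable. The home sets are disjoint, and Lemma 4 applies. $\square$

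### B.3 Learning the Mixture

A *configuration* specifies two things for each block $b$:

- a perfect matching $\pi_b$ between $\{1,\dots,m\}$ and $\{m+1,\dots,2m\}$, viewed as an involution of $[2m]$;
- a location $\ell_b(i)=\ell_b(\pi_b(i))\in[L]$ for each matched pair.

We identify it with the array of $R=2mT$ keys $v_{i,b}=(\pi_b(i),\ell_b(i))$, and write $\mathrm{Ham}$ for the Hamming distance between such arrays. With $v_i=(v_{i,b})_b$, define

$$p_v=\frac1{2m}\sum_{i=1}^{2m}f_{i,v_i}.$$

Every cell $(i,b,\ell)$ receives mass from exactly one component. That component is $i$ if $\ell\ne\ell_b(i)$, and $\pi_b(i)$ otherwise. Thus

$$p_v(i,b,\ell)=\frac{c_b}{2m},\qquad p_v(i,b,\omega)=\frac\theta R\,Q_{v_{i,b}}(\omega).$$

In particular, the cell masses do not depend on $v$. Let $p_0$ be obtained by replacing every $Q_\sigma$ by the uniform distribution. Using $\mathrm{KL}\le\chi^2$ and (6),

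$$\mathrm{KL}(p_v\,\|\,p_0)\le\gamma^2,\qquad \rho^s(p_v,p_{v'})\ge\frac{\gamma^s}8\cdot\frac{\mathrm{Ham}(v,v')}R. \tag{9}$$

The next lemma is a form of the distance-based Fano inequality (Duchi and Wainwright, 2013).

**Lemma 5.** *Let $V$ be uniform on a set $\mathcal V$ of configurations. Suppose that every Hamming ball of radius $R/8$ centered in $\mathcal V$ contains at most $e^{-H}|\mathcal V|$ members of $\mathcal V$. If an estimator based on data $W$ is within $\varepsilon\le\gamma/128$ of $p_V$ with probability at least $2/3$, then the mutual information satisfies $I(V;W)\ge\frac23H-\log2$.*

**Proof.** Let $\hat V\in\mathcal V$ index the mixture closest to the estimate. When the estimate is within $\varepsilon$ of $p_V$, we have $\rho(p_{\hat V},p_V)\le\gamma/64$, and (9) gives $\mathrm{Ham}(\hat V,V)\le R/8$. This last event therefore has probability $x\ge2/3$. Under the product of the marginal laws of $V$ and $\hat V$, it has probability $y\le e^{-H}$. By data processing,

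$$I(V;W)\ge x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\ge x\log\frac1y-\log2. \qquad\square$$

We choose the parameters for a general $\tau$, so that Appendix C can use the same choice.

**Lemma 6.** *Let $k\ge2$, $\tau\le1$ and $\varepsilon\le\varepsilon_0\tau$, where $\varepsilon_0$ is a sufficiently small absolute constant. Put $m=\lfloor k/2\rfloor$. Then $\lambda\ge15$ and $J\ge1$ can be chosen so that*

$$128\varepsilon\le\gamma\le256\varepsilon,\qquad L\ge2^{15}\tau^{-s},\qquad k/\varepsilon\le(mL)^3,\qquad D(\tau)\le2T,\qquad \Lambda(\varepsilon,\tau)\le CT .$$

**Proof.** Set

$$t_0=\lceil s\log_2(1/\tau)\rceil,\quad t_1=\Big\lfloor s\log_2\frac1{128\varepsilon}\Big\rfloor,\quad J=\Big\lfloor\frac{t_1-t_0-1}2\Big\rfloor,\quad \lambda=t_1-J-1 .$$

For small $\varepsilon_0$ we have $J\ge15$. Also $\lambda\ge t_0+J$ and $\gamma=2^{-t_1/s}$. This gives the first two claims.

Since $t_1\le2\lambda+1$, we have $1/\varepsilon\le256/\gamma\le512L^2$. Together with $k\le3m$ and $L\ge2^{15}$, this gives the third claim. The fourth follows from $D(\tau)\le D(\gamma)\le2B_J$.

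For the last claim, let $d_t=D(2^{-t/s})$, which is non-decreasing in $t$. There are at most $2J+3\le3J$ indices from $t_0$ to $t_1$, and $B_1,\dots,B_J$ are the integer parts of the last $J$ values $d_t$. Hence

$$\Lambda(\gamma,\tau)\le\sum_{t=t_0}^{t_1}d_t\le6T.$$

Finally, $\Lambda(\varepsilon,\gamma)\le\kappa^8D(\gamma)\log256\le CT$. $\square$

**Proof of Theorem 2(b).** Apply Lemma 6 with $\tau=1$, and let $\mathcal V$ contain all configurations. Each $p_v$ lies in $\mathrm{mix}_k(\mathcal F)$, with one zero weight if $k$ is odd. We have

$$|\mathcal V|=(m!\,L^m)^T\ge(mL/e)^{R/2},$$

while a Hamming ball of radius $R/8$ contains at most $2^R(2mL)^{R/8}$ arrays. The logarithm of the ratio is at least

$$R\Big(\frac38\log(mL)-\frac12-\frac98\log2\Big)\ge\frac R4\log(mL),$$

because $\log(mL)\ge15\log2$.

By (9), a sample $W$ of size $N$ satisfies $I(V;W)\le N\max_v\mathrm{KL}(p_v\|p_0)\le N\gamma^2$. Lemma 5 now gives

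$$N\gamma^2\ge\frac R6\log(mL)-\log2\ge\frac R{12}\log(mL).$$

By Lemma 6, $R=2mT\ge ck\Lambda(\varepsilon)$, $\log(mL)\ge\frac13\log(k/\varepsilon)$ and $\gamma\le256\varepsilon$. The bound follows. $\square$

## Appendix C

This appendix proves Theorem 3.

**Proof of part (a).** Let $P\in\mathcal G$ be the true joint distribution, and let $j_0\ge0$ be the largest level with $r_{j_0}\ge\tau$. If $\tau=1$, start from any single member of $\mathcal G$. Otherwise run the learner at accuracy $\tau$ on three disjoint labelled batches, and use the three outputs as $\mathcal L_{j_0}$. With probability at least $26/27$, one of them is within $r_{j_0}$ of $P$. Condition on such an initial list.

Take $\nu\sum_{j_0<j\le J}n_j$ unlabelled points $X_t$. By (4), this number is at most $C\nu\,n(\varepsilon)$. Let the pool consist of all pairs $(X_t,z)$ with $z\in[k]$. It contains the true pairs $(X_t,Z_t)$, which are i.i.d. from $P$.

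Lemma 2, with $\eta=0$ and $t=J$, shows that $\mathcal L$ has a member within $\varepsilon$ of $P$, except with probability $1/40$. The marginal of that member is within $\varepsilon$ of the true marginal. By Lemma 3,

$$\log|\mathcal L|\le C\log(k/\varepsilon)\Lambda(\varepsilon,\tau).$$

Apply Fact 1 to the marginals of the members of $\mathcal L$, using $C\Phi$ fresh unlabelled points. By (3), the number of points used to build the pool is also at most $C\Phi$. The total failure probability is at most $1/27+1/40+1/10<1/3$. Dividing $\varepsilon$ by $C_0+1$ completes the proof. $\square$

**Proof of part (b).** Use the construction of Appendix B with $m=\lfloor k/2\rfloor$. For $u\in\{0,\dots,m-1\}$, let $\pi^u$ match each $i\le m$ with $m+1+((i+u)\bmod m)$. Different values of $u$ give every index a different partner.

Call a configuration *tied* if, in each block $b$, the matching is some $\pi^{u_b}$ and all pairs use one location $\ell_b$. It is then specified by $T$ symbols $(u_b,\ell_b)$, each taking $mL$ values. For a tied configuration $v$, define

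$$G_v(x,i)=\frac1{2m}f_{i,v_i}(x),\qquad i\in[2m].$$

The marginal of $G_v$ is $p_v$. Let $\mathcal G$ contain these distributions for all $\lambda$ and $J$.

*The joint class is learnable.* Take the whole domain for the given $(\lambda,J)$, with all labels, as the home set. Let

$$E_{b,(u,\ell)}=\big\{\big((\pi^u(i),b,\ell),\,i\big):i\in[2m]\big\}.$$

These sets are disjoint, and $G_v(E_{b,(u,\ell)})=c_b\mathbf 1\{(u,\ell)=(u_b,\ell_b)\}$. The last condition in (7) follows by averaging the corresponding bound for $f_{i,v_i}$ over $i$. By Lemma 4, $\mathcal G$ has learning curve $Cn(\cdot)$.

*Information needed.* Choose $\lambda$ and $J$ by Lemma 6, and let $V$ be uniform on the $(mL)^T$ tied configurations. Changing the symbol of one block changes all $2m$ keys in that block. A Hamming ball of radius $R/8$ around a tied configuration therefore contains at most $2^T(mL)^{T/8}$ tied configurations. Since $\log(mL)\ge8\log2$, Lemma 5 applies with $H=\frac34T\log(mL)$. A successful estimator thus needs

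$$I(V;W)\ge\tfrac12T\log(mL)-\log2. \tag{10}$$

*Information supplied.* Define a reference distribution $f_i^0$ as follows. In block $b$, it gives mass $c_b(1-1/L)$ to each cell owned by $i$. It gives mass $c_b/(mL)$ to each of the $mL$ cells owned by indices on the other side of the matching. It spreads mass $\theta/T$ uniformly over the signal points $(i,b,\omega)$.

With $G_0(x,i)=f_i^0(x)/(2m)$,

$$\mathrm{KL}(G_v\|G_0)\le\sum_bc_b\Big((L-1)\log\frac L{L-1}+\log(mL)\Big)+\gamma^2\le\frac{2+\log(mL)}{2L}\le\frac{\log(mL)}L .$$

Here we used $\sum_bc_b\le1/(2L)$ and $\gamma^2\le\mu_J\le1/(2L)$.

There are at most $6D(\tau)\tau^{-s}$ labelled pairs. By Lemma 6, their total divergence from the reference is at most $12\cdot2^{-15}\,T\log(mL)$. Using the product of the references $G_0$ and $p_0$ for all the data, and applying (9),

$$I(V;W)\le N\gamma^2+\tfrac1{100}T\log(mL).$$

Comparing with (10) gives $N\gamma^2\ge\frac14T\log(mL)$. Lemma 6 then yields $N\ge c\Phi$. $\square$
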